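# Random Prices and Linear Programs for Weakly Coupled Risk-Sensitive Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit, as $N\to\infty$, of the optimal ergodic risk-sensitive cost per chain of $N$ identical finite controlled chains that share resources. We use the worst initial configuration and assume a strictly feasible passive action, but no irreducibility. The limit is the value of one chain facing the worst stationary *random* price. For positive transition kernels we derive a dynamic program, an infinite linear program, and policies that are optimal up to $O(N^{-1}\log N)$. For restless bandits with positive kernels, it is undecidable whether Whittle's constant price suffices. For regular such bandits and small risk, it suffices if a certain matrix is stable, and fails if that matrix is unstable.

## I. Introduction

The logarithmic transformation turns the minimization of the growth rate of a mean exponentiated cost into an ergodic game [11]. For reward maximization the two players have the same objective, and a linear program results [2]. Linear programs for cost minimization were proposed by Arapostathis and Borkar [3], and applied to a constrained problem in [7].

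For the classical ergodic cost, a principal use of such programs is decomposition. Suppose that many chains, or *arms*, compete for resources at every step. Whittle [18] replaced the constraint by a constant price, which leaves a linear program for a single arm. His bound is exact in the limit of many arms. This was proved under a global attractor condition in [17], and under mild ergodicity conditions in [12], [13], [19]. It is natural to ask whether risk-sensitive cost minimization decomposes in the same way.

We show that it does decompose, but that the multiplier is in general a stationary stochastic process, unrelated to the noise that drives the arms. The results, all for identical finite arms with a strictly feasible passive action, are as follows.

- Without irreducibility, the optimal cost per arm from the worst initial configuration converges. The limit is the maximum of a single-arm value over stationary random prices (Theorem 3.1).
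- For positive kernels, the limit is given by a dynamic program with a convex solution, and by a linear program over measures. The error for $N$ arms is $O(N^{-1}\log N)$ (Theorem 4.1).
- For regular restless bandits with positive kernels and small risk, Whittle's bound is exact if the linearized priority rule is stable. If it is unstable, no policy approaches the bound (Theorem 5.1). For reward maximization with positive kernels the bound is always exact (Theorem 5.2).
- Deterministic prices can leave a gap, even if they vary with time (Example 6.1). Exactness of Whittle's bound is undecidable (Theorem 6.1).

The closest work on many-agent risk-sensitive control that we know of is [9], which treats an exit time cost without resource constraints. Exponential utility for rested bandits is studied in [8], and risk measured arm by arm in [1]. Multipliers adapted to the noise of the system are classical in stochastic programming [15]. They depend on all the arms, so they do not give a single-arm problem. For uncontrolled transitions, Theorem 3.1 is a version of the Kronecker power formula for the joint spectral radius [5]. We take the criterion and the game viewpoint from [3], but use none of its results.

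Section II states the problem, and Section III proves the decomposition. The dynamic and linear programs are derived in Section IV. Sections V and VI compare the limit with Whittle's bound.

## II. Weakly coupled risk-sensitive cost minimization

An arm has state space $S=\{1,\dots,s\}$, a finite action space $\mathcal U$, a transition kernel $p_{iu}=p(\cdot\,|\,i,u)$, and a running cost $c(i,u)$. The vector $g(i,u)\in\mathbb R^K$ is its consumption of $K$ resources minus its share of the budget. We assume throughout that there are a *passive action* $0\in\mathcal U$ and a $\delta>0$ such that every component of $g(i,0)$ is at most $-\delta$, for all $i$. A *restless bandit* is the case $\mathcal U=\{0,1\}$, $g(i,u)=u-\alpha$, with $0<\alpha<1$.

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the $\ell^1$ norm, and $\operatorname{sp}(a)=\max a-\min a$. The set of probability vectors on $S$ is $\mathcal P(S)$.

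Consider $N$ arms with states $X^k_t$ and actions $Z^k_t$. Given the past and the current actions, they move independently according to $p$. A control may be randomized and may depend on the history of all the arms. It is *admissible* if
$$\sum_{k=1}^N g(X^k_t,Z^k_t)\le 0\qquad\text{for all }t\ge0 .$$
As in [3], we use the worst initial state and define
$$\lambda_N:=\max_{x\in S^N}\ \inf_{\{Z_t\}}\ \limsup_{n\to\infty}\frac1{Nn}\log \mathbb E_x\Big[e^{\sum_{t<n}\sum_{k}c(X^k_t,Z^k_t)}\Big],\tag{1}$$
where the infimum is over admissible controls.

For $h\in\mathbb R^S$, define $L(h)\in\mathbb R^{S\times\mathcal U}$ by
$$L_{iu}(h):=c(i,u)+\log\sum_j p_{iu}(j)e^{h(j)}=\max_{q\in\mathcal P(S)}\big[c(i,u)-D(q\,\|\,p_{iu})+q\cdot h\big].\tag{2}$$
Here $D$ is the Kullback–Leibler divergence, and the second equality is the Gibbs variational principle. The map $L$ is monotone and commutes with the addition of constants.

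**Definition 2.1.** A *price system* $\xi$ is a filtration $\{\mathcal F_t\}_{t\ge0}$ on some probability space, together with an adapted, integrable, $\mathbb R^K_+$-valued process $\{\xi_t\}$. It is *stationary* if $\mathcal F_t=\sigma(\omega_r,\,r\le t)$ for a stationary process $\{\omega_t\}_{t\in\mathbb Z}$, and $\xi_t$ is a fixed function of $\omega_t$.

Write $\mathbb E_t=\mathbb E[\,\cdot\,|\,\mathcal F_t]$. The value of one arm at time $t$, with $n$ steps to go, is defined by $h_{t,0}=0$ and
$$h_{t,n+1}(i):=\min_{u\in\mathcal U}\Big[\xi_t\cdot g(i,u)+\mathbb E_t\,L_{iu}(h_{t+1,n})\Big].\tag{3}$$
We let
$$\bar h_{t,n}:=\max_i h_{t,n}(i),\qquad \Lambda(\xi):=\limsup_{n\to\infty}\frac1n\,\mathbb E\,\bar h_{0,n}.$$

Thus the arm is risk-sensitive towards its own transitions and risk-neutral towards the price. By induction, using the passive action for the second bound,
$$\|h_{t,n}\|\le n\|c\|+\|g\|\,\mathbb E_t\sum_{r=t}^{t+n-1}|\xi_r|,\qquad \bar h_{t,n}\le n\|c\|-\delta\,\mathbb E_t\sum_{r=t}^{t+n-1}|\xi_r| .\tag{4}$$

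For a constant price $\xi\in\mathbb R_+^K$, (3) is the usual value iteration for one arm with cost $c+\xi\cdot g$. We call
$$\lambda_W:=\sup_{\xi\in\mathbb R^K_+}\Lambda(\xi)$$
*Whittle's bound*.

## III. The equivalent single-arm problem

Let $\Delta=\mathcal P(S)$. For $m\in\Delta$, let $Y(m)$ be the set of $y\in\mathcal P(S\times\mathcal U)$ with first marginal $m$ and
$$y\cdot g:=\sum_{i,u}y(i,u)g(i,u)\le0 .$$
It contains $m\otimes e_0$, the law that uses only the passive action. Let $\Delta_N$ and $Y_N(m)$ be the subsets of $\Delta$ and $Y(m)$ whose entries are multiples of $1/N$.

**Definition 3.1.** For bounded $V\colon\Delta\to\mathbb R$, let
$$G_V(y):=\sup_q\Big\{\sum_{i,u}y(i,u)\big[c(i,u)-D(q_{iu}\|p_{iu})\big]+V(yq)\Big\},\qquad TV(m):=\inf_{y\in Y(m)}G_V(y).\tag{5}$$
The supremum is over kernels with $q_{iu}\ll p_{iu}$, and $yq:=\sum_{i,u} y(i,u)q_{iu}$.

The operator $T$ is monotone and commutes with the addition of constants, so it is nonexpansive. The next lemma shows that it also preserves convexity.

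**Lemma 3.1.** *Let $V(m)=\max_{h\in H}h\cdot m$, with $H\subset\mathbb R^S$ compact. Then*
$$G_V(y)=\max_{h\in H}\,y\cdot L(h),\qquad TV(m)=\max_{h\in H^+}h\cdot m,$$
*where $H^+$ is the compact set of vectors*
$$h(i)=\min_u\,[a(i,u)+\xi\cdot g(i,u)],\qquad a\in\operatorname{conv}L(H),\quad \xi\in\mathbb R^K_+,\quad \delta|\xi|\le\operatorname{sp}(a).\tag{6}$$

*Proof.* Interchanging the maxima over $q$ and $h$, and using (2), gives the first formula. The minimax theorem and linear programming duality then give
$$TV(m)=\max_{a\in\operatorname{conv}L(H)}\ \min_{y\in Y(m)}y\cdot a=\max_a\ \max_{\xi\ge0}\ \sum_i m_i\min_u\,[a(i,u)+\xi\cdot g(i,u)].$$
If $\delta|\xi|>\operatorname{sp}(a)$, the passive action makes each inner minimum smaller than $\min a$. Such a $\xi$ does worse than $\xi=0$. ∎

In particular, by monotonicity, for any bounded $V$,
$$h\cdot m\le V(m)\ \ \forall m\quad\Longrightarrow\quad y\cdot L(h)\le G_V(y)\ \ \forall y.\tag{7}$$

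Put $H_0=\{0\}$ and $H_{n+1}=H_n^+$. Then $V_n:=T^n0$ satisfies $V_n(m)=\max_{h\in H_n}h\cdot m$. The numbers
$$M_n:=\max_\Delta V_n=\max_{h\in H_n}\max_i h(i)$$
are subadditive. Taking $q=p$ in (5) shows that $M_n\ge-n\|c\|$. We may therefore define
$$\lambda_\infty:=\lim_n \frac{M_n}n=\inf_n\frac{M_n}n\ \ge\ -\|c\|.$$

The convex hull in (6) is the source of the randomness of the price.

**Lemma 3.2.**

(a) *Each $h\in H_n$ equals $h_{0,n}$ for a price system on a finite probability space, with $\mathcal F_0$ trivial and $\xi_t=0$ for $t\ge n$. For $t<n$, the pair $(h_{t,n-t},\xi_t)$ is of the form (6) with $H=H_{n-t-1}$.*

(b) *Every price system satisfies $\Lambda(\xi)\le\lambda_\infty$.*

*Proof.* (a) We use induction on $n$. Let $h\in H_{n+1}$ arise in (6) from $\xi$ and a finite convex combination $a=\sum_l\rho_lL(h^l)$, with $h^l\in H_n$. Set $\xi_0=\xi$. Draw $l$ with probability $\rho_l$, reveal it at time 1, and continue with the price system of $h^l$.

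(b) We show by induction on $n$ that, almost surely, $h_{t,n}\cdot m\le V_n(m)$ for all $m$. For $y\in Y(m)$, (3) and (7) give
$$h_{t,n+1}\cdot m\le\xi_t\cdot(y\cdot g)+\mathbb E_t[\,y\cdot L(h_{t+1,n})]\le G_{V_n}(y).$$
Apply this to a minimizing $y$ for each $m$ in a countable dense set, and use continuity. Hence $\bar h_{0,n}\le M_n$. ∎

Now suppose that the $N$ arms have empirical state-action law $y$. Let $\mathbf m'$ be the empirical law of their next states, and put
$$G^N_V(y):=y\cdot c+\frac1N\log\mathbb E\,e^{NV(\mathbf m')},\qquad T_NV(m):=\min_{y\in Y_N(m)}G^N_V(y).$$

**Lemma 3.3.** *Let $C_0=2s|\mathcal U|(1+2\|g\|/\delta)$ and $m\in\Delta_N$.*

(a) *For each $y\in Y(m)$ there is a $y'\in Y_N(m)$ with $|y-y'|\le C_0/N$.*

(b) *Let $V$ be as in Lemma 3.1, with $\operatorname{sp}L(h)\le b$ on $H$. If $y$ attains $TV(m)$ and $y'$ is as in (a), then*
$$TV(m)\le T_NV(m)\le G^N_V(y')\le TV(m)+\frac{s\log(N+1)+C_0b}{N}.$$

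*Proof.* (a) Let $\eta=\min\{1,\,2\|g\|s|\mathcal U|/(\delta N)\}$ and $y''=(1-\eta)y+\eta\,m\otimes e_0$. If $\eta=1$, take $y'=y''$. Otherwise, round the non-passive entries of $y''$ down to multiples of $1/N$, and give the remainders to the passive action. This moves a mass of at most $s|\mathcal U|/N$. It therefore raises each component of $y''\cdot g\le-\eta\delta$ by at most $\eta\delta$. In both cases $|y-y'|\le2\eta+2s|\mathcal U|/N\le C_0/N$.

(b) For a linear function $V(m)=h\cdot m$, independence gives $G^N_V(y)=y\cdot L(h)$. By Lemma 3.1, $G^N_V\ge G_V$ in general, which gives the first inequality.

For each $\tilde m\in\Delta_N$, choose $h_{\tilde m}\in H$ attaining $V(\tilde m)$. Then
$$e^{NV(\mathbf m')}\le\sum_{\tilde m\in\Delta_N}e^{Nh_{\tilde m}\cdot\mathbf m'} .$$
The sum has at most $(N+1)^s$ terms, so $G^N_V\le G_V+s\log(N+1)/N$. Finally, $G_V(y')\le G_V(y)+b|y-y'|$ by Lemma 3.1. ∎

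We can now prove the main result.

**Theorem 3.1.** *We have $\lambda_N\ge\lambda_\infty$ for every $N$, and*
$$\lim_{N\to\infty}\lambda_N=\lambda_\infty=\max_\xi\Lambda(\xi),$$
*where the maximum is over all price systems. It is attained by a stationary price system.*

*Proof.* **The limit.** Let $W_n=T_N^n0$. By dynamic programming, $e^{NW_n(m)}$ is the least expected exponentiated cost over $n$ steps from a configuration with empirical law $m$. By Lemma 3.3 and induction, on $\Delta_N$,
$$V_n\le W_n\le V_n+\frac{ns\log(N+1)+C_n}{N},\tag{8}$$
with $C_n$ independent of $N$. Repeating an optimal $n$-step control gives $\lambda_N\le\max W_n/n$. Hence $\limsup_N\lambda_N\le M_n/n$ for every $n$.

Since $V_n$ is convex, it attains $M_n$ at a vertex of $\Delta$. Some vertex $m$ does so for infinitely many $n$, and it belongs to every $\Delta_N$. Thus $\lambda_N\ge\limsup_nW_n(m)/n\ge\lambda_\infty$.

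In view of Lemma 3.2(b), it remains to construct a stationary $\xi$ with $\Lambda(\xi)\ge\lambda_\infty$.

**Finite horizon estimates.** By Lemma 3.2(a), for each $n$ there is a price system with $\bar h_{0,n}=M_n\ge n\lambda_\infty$. By (4), it satisfies
$$\sum_{t\ge0}\mathbb E|\xi_t|\le 2n\|c\|/\delta.\tag{9}$$
Induction on $k$ in (3) gives $h_{t,k+l}\le h_{t,k}+\mathbb E_t\bar h_{t+k,l}$. So $\mathbb E\bar h$ is subadditive over adjacent time intervals.

Fix $k\ge1$ and let $n\ge2k$. For $0\le r<k$, cut $[0,n)$ into blocks of length $k$ starting at times congruent to $r$ modulo $k$, and two shorter end pieces. By (4), each end piece contributes at most $k\|c\|$. Summing over $r$, we obtain
$$\sum_{t=0}^{n-k}\mathbb E\,\bar h_{t,k}\ge kn\lambda_\infty-2k^2\|c\|.\tag{10}$$

**The stationary limit.** Put $\omega_t=(\xi_t,(h_{t,k})_{k\ge0})$ for $t\ge0$, and $\omega_t=0$ for $t<0$. Let $P_n$ be the law of $(\omega_{\tau+t})_{t\in\mathbb Z}$, where $\tau$ is independent and uniform on $\{0,\dots,n-1\}$. Denote the coordinates on the path space by $(\xi_t,(f_{t,k})_k)$. We restrict this space to the closed set on which $f_{t,0}=0$ and $f_{t,k}\le k\|c\|$.

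By (4) and (9), each real coordinate has a first absolute moment bounded in $n$. So a subsequence of $P_n$ converges weakly to a law $P$, under which the coordinates are integrable. Since $P_n$ differs from its shift by $O(1/n)$ in total variation, $P$ is stationary. It defines a stationary price system, with $\mathcal F_t$ generated by all the coordinates up to time $t$.

Let $\varphi\ge0$ be a continuous, compactly supported function of finitely many coordinates at times $t\le0$, including $\xi_0$ and $f_{0,k+1}$. By (3),
$$\int\varphi\,\big[\xi_0\cdot g(i,u)+L_{iu}(f_{1,k})-f_{0,k+1}(i)\big]\,dP_n\ge0 .$$
The integrand is continuous and bounded above, so the inequality persists under $P$. A monotone class argument and stationarity now give, $P$-almost surely,
$$f_{t,k+1}(i)\le\min_u\big[\xi_t\cdot g(i,u)+\mathbb E_tL_{iu}(f_{t+1,k})\big].$$
By induction on $k$, the values (3) of the limiting price system satisfy $h_{t,k}\ge f_{t,k}$.

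The function $\max_if_{0,k}(i)$ is also continuous and bounded above. Conditioning on $\tau\le n-k$ does not change the weak limit. Therefore (10) yields
$$\mathbb E\,\bar h_{0,k}\ge\int\max_if_{0,k}(i)\,dP\ge k\lambda_\infty$$
for every $k$. ∎

## IV. Dynamic and linear programs

In this section and the next we assume that
$$p(j\,|\,i,u)\ge\kappa>0\qquad\text{for all }i,u,j.\tag{P}$$
Then $\operatorname{sp}L(h)\le b:=2\|c\|+\log(1/\kappa)$ for every $h$. Consequently, in (6) we always have $|\xi|\le b/\delta$ and $\operatorname{sp}(h)\le R:=b+2\|g\|b/\delta$. Let $\mathcal H=[-R,0]^S$.

**Linear program (LP).** The variables are a probability measure $Q$ on $\mathcal H\times\mathcal H$, a vector $\nu$ of $K$ finite nonnegative measures on $\mathcal H$, and a finite signed measure $w$ on $\mathcal H$.
$$\begin{aligned}&\text{Maximize } w(\mathcal H)\text{ subject to:}\\ &Q(A\times\mathcal H)=Q(\mathcal H\times A),\\ &w(A)\le\nu(A)\cdot g(i,u)+\int_{A\times\mathcal H}\big[L_{iu}(h')-h(i)\big]\,Q(dh,dh'),\end{aligned}$$
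for all Borel sets $A\subset\mathcal H$ and all $(i,u)$.

Only the player who sets the price controls the transitions in this program. Its state is the relative value function $h$ of one arm. Point masses $Q$ correspond to constant prices.

**Theorem 4.1.** *Assume (P).*

(i) *There is a convex Lipschitz function $V$ on $\Delta$ with $\lambda_\infty+V=TV$.*

(ii) *Consider the pure stationary policy which, at empirical law $m$, chooses a minimizer in $TV(m)$ and rounds it as in Lemma 3.3(a). From every initial configuration, its cost per arm and the optimal cost per arm both lie in $[\lambda_\infty,\lambda_\infty+\varepsilon_N]$, where*
$$\varepsilon_N=\frac{s\log(N+1)+C_0b}{N}.$$

(iii) *The program (LP) has an optimal solution, and its value is $\lambda_\infty$.*

*Proof.* (i) Fix $m_0\in\Delta$. Let $\mathcal C$ be the set of convex $R$-Lipschitz functions on $\Delta$ that vanish at $m_0$. It is convex and compact in $C(\Delta)$. Each of its elements has the form required in Lemma 3.1: take for $H$ the closure of the set of supporting linear functions at relative interior points.

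By that lemma, $V\mapsto TV-TV(m_0)$ maps $\mathcal C$ continuously into itself. Schauder's theorem gives $V\in\mathcal C$ and $\lambda$ with $TV=\lambda+V$. Nonexpansiveness gives $\|V_n-n\lambda\|\le2\|V\|$, so $\lambda=\lambda_\infty$.

(ii) The lower bound follows from the last estimate and (8). Let $\mathbf m_t$ be the empirical law of the states under the stated policy. By Lemma 3.3(b),
$$\exp\Big(\sum_{r<t}\sum_kc(X^k_r,Z^k_r)+NV(\mathbf m_t)-Nt(\lambda_\infty+\varepsilon_N)\Big)$$
is a supermartingale. This gives the upper bound.

(iii) Let $V^*(h)=\max_m[h\cdot m-V(m)]$, and let $m_y$ denote the first marginal of $y$. Choose a Borel map $h\mapsto y(h)$ that maximizes $h\cdot m_y-G_V(y)$ over the compact set $\bigcup_mY(m)$. By (i), the maximum equals $V^*(h)-\lambda_\infty$. By (7), $y\cdot L(h')\le G_V(y)+V^*(h')$.

Integrate $y(h)(i,u)$ against the constraint indexed by $(i,u)$, and sum over $(i,u)$. Since $y(h)\cdot g\le0$, every feasible point satisfies
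$$w(\mathcal H)\le\int\big[\lambda_\infty+V^*(h')-V^*(h)\big]\,dQ=\lambda_\infty .$$

Conversely, take the price system of Lemma 3.2(a) with $\bar h_{0,n}=M_n$. Put
$$\hat h_t=h_{t,n-t}-\bar h_{t,n-t}\in\mathcal H,\qquad r_t=\bar h_{t,n-t}-\mathbb E_t\bar h_{t+1,n-t-1}.$$
Then $\sum_{t<n}\mathbb E r_t=M_n$, and
$$r_t+\hat h_t(i)=\min_u\big[\xi_t\cdot g(i,u)+\mathbb E_tL_{iu}(\hat h_{t+1})\big].$$
In particular, $r_t$ and $\xi_t$ are bounded uniformly in $t$ and $n$.

Let $Q_n$, $\nu_n$ and $w_n$ be the averages over $t<n$ of the law of $(\hat h_t,\hat h_{t+1})$, of $\mathbb E[\xi_t;\hat h_t\in\cdot\,]$, and of $\mathbb E[r_t;\hat h_t\in\cdot\,]$, respectively. They satisfy the inequality constraints, and $w_n(\mathcal H)=M_n/n$. The two marginals of $Q_n$ differ by $O(1/n)$. Any weak limit point is therefore feasible and has value $\lambda_\infty$. ∎

## V. Exactness of Whittle's bound

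Consider a restless bandit satisfying (P), with running cost $\gamma c$, where $\gamma>0$ is the risk parameter. The classical relaxation is
$$\text{minimize } y\cdot c\quad\text{over } y\in\mathcal P(S\times\mathcal U)\quad\text{subject to } yp=m_y,\ \ y\cdot g\le0.\tag{11}$$

**Definition 5.1.** The bandit is *regular* if (11) has a unique solution $y^\circ$, and the support $E$ of $y^\circ$ has $s+1$ elements.

By (P), every state has positive mass under $y^\circ$. So exactly one state has both of its actions in $E$. For $m\in\mathbb R^S$, let $y^m$ be the unique real vector supported on $E$ with first marginal $m$ and $y^m\cdot g=0$. It is linear in $m$. Near $m^\circ:=m_{y^\circ}$ it describes the priority rule associated with $y^\circ$. The linearized dynamics of this rule are
$$Jz:=y^zp,\qquad \textstyle\sum_iz_i=0 .$$
Let $\varrho$ be the spectral radius of $J$.

For the classical cost, stability of $J$ affects only the speed of convergence to Whittle's bound [13], [14]. Here it affects the limit itself.

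**Theorem 5.1.** *For a regular restless bandit satisfying (P), there is a $\gamma_0>0$ such that the following hold for $0<\gamma<\gamma_0$.*

(i) *If $\varrho<1$, then $\lambda_\infty=\lambda_W$.*

(ii) *If $\varrho>1$, then $\lambda_\infty>\lambda_W$.*

*Proof.* **Step 1: the twisted kernel.** Drop the redundant balance equation of state $s$ from (11), and add a slack variable. There are then $s+1$ equations, and $E$ is a nondegenerate optimal basis. Since the solution is unique, all nonbasic reduced costs are positive. So there are $\lambda^\circ$, $\xi^\circ>0$, and $h^\circ$ with $h^\circ(s)=0$, such that
$$d^\circ(i,u):=c(i,u)+\xi^\circ g(i,u)+p_{iu}\cdot h^\circ-h^\circ(i)-\lambda^\circ$$
vanishes on $E$ and is positive off $E$.

With $L$ formed from the cost $\gamma c$, put
$$d(i,u):=\xi g(i,u)+L_{iu}(h)-h(i)-\lambda .$$
Consider the equations $d=0$ on $E$, in the unknowns $(\lambda,\xi,h)$ with $h(s)=0$. For $\gamma=0$ the origin solves them, and the Jacobian there is the transposed basis matrix, up to signs. The implicit function theorem gives a solution
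$$(\lambda^\gamma,\xi^\gamma,h^\gamma)=\gamma(\lambda^\circ,\xi^\circ,h^\circ)+O(\gamma^2),\qquad d^\gamma=\gamma d^\circ+O(\gamma^2).$$
For small $\gamma>0$, we have $\xi^\gamma>0$, and $d^\gamma>0$ off $E$. Hence $\min_u d^\gamma(i,u)=0$ for all $i$, and $\Lambda(\xi^\gamma)=\lambda^\gamma$.

Define the twisted kernel by $p^\gamma_{iu}(j)\propto p_{iu}(j)e^{h^\gamma(j)}$, so that $p^\gamma=p+O(\gamma)$. Let $\widetilde T$ be the operator (5) with kernel $p^\gamma$ and cost $\tilde c=d^\gamma-\xi^\gamma g$. The identity
$$\gamma c(i,u)-D(q\|p_{iu})+q\cdot h^\gamma=L_{iu}(h^\gamma)-D(q\|p^\gamma_{iu})$$
shows that, for bounded $W$,
$$T(h^\gamma+W)=\lambda^\gamma+h^\gamma+\widetilde TW,\tag{12}$$
where $h^\gamma$ stands for the function $m\mapsto h^\gamma\cdot m$.

For $y\in Y(m)$ we have $y\cdot\tilde c=y\cdot d^\gamma+\xi^\gamma|y\cdot g|$. Also, $y-y^m$ is a linear function of $y\cdot g$ and of the entries of $y$ off $E$. Therefore
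$$c_\gamma|y-y^m|\le y\cdot\tilde c\le C\gamma,\qquad y^m\cdot\tilde c=0,\tag{13}$$
for some $c_\gamma>0$ and some $C$ independent of $\gamma$.

**Step 2: $\lambda_W=\lambda^\gamma$.** There are two pure policies whose graphs lie in $E$. Let $y_0$ and $y_1$ be their stationary state-action laws. Then $y^\circ$ is a strict convex combination of $y_0$ and $y_1$. Neither satisfies $y_k\cdot g=0$, since the basis is nonsingular. So $y_0\cdot g$ and $y_1\cdot g$ have opposite signs.

Let $\ell_k(\gamma,\xi)$ be the growth rate of policy $k$ for the cost $\gamma c+\xi g$. It is the logarithm of a simple Perron root, so it is smooth, with $\partial_\xi\ell_k(0,0)=y_k\cdot g$. Moreover, $\ell_k(\gamma,\xi^\gamma)=\lambda^\gamma$. On a fixed square around the origin, one $\ell_k$ increases in $\xi$ and the other decreases. On that square, for small $\gamma$, we get $\Lambda(\xi)\le\min_k\ell_k\le\lambda^\gamma$.

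If $\xi>2\gamma\|c\|/\alpha$, then (4) gives $\Lambda(\xi)<-\gamma\|c\|\le\Lambda(0)$. For small $\gamma$, these two cases cover all $\xi\ge0$.

**Step 3: the stable case.** Choose a norm in which $J$ is a strict contraction. Let $B\subset\Delta$ be a closed ball around $m^\circ$ in this norm, small enough that $y^m\ge0$ on $B$. Put $\beta(m)=\min_im_i/m^\circ_i$. Then $\beta\le1-\epsilon$ off $B$, for some $\epsilon>0$.

We choose $y\in Y(m)$ as follows, using the "align and steer" rule of [19] off $B$.

- For $m\in B$, take $y=y^m$. Then $yp=m^\circ+J(m-m^\circ)$.
- For $m\notin B$, take $y=\beta(m)y^\circ+(m-\beta(m)m^\circ)\otimes e_0$. By (P), $\beta(yp)\ge\beta(m)+\kappa\epsilon$.

Hence there is an $\eta>0$, independent of $\gamma$ and $m$, with the following property. If $m'\in\Delta$ and $|m'-yp|\le2\eta$, then $m'\in B$ in the first case, and $\beta(m')\ge\beta(m)+\kappa\epsilon/2$ in the second.

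Let $A=2C/(\kappa\epsilon)$ and $W=A\gamma(1-\beta)\mathbf 1_{\Delta\setminus B}$. Take $\gamma$ so small that $|p^\gamma_{iu}-p_{iu}|\le\eta$ for all $(i,u)$, and $(A+C)\gamma\le\eta^2/2$. We claim that for every $q$,
$$y\cdot\tilde c-\sum_{i,u}y(i,u)D(q_{iu}\|p^\gamma_{iu})+W(yq)\le W(m).$$
If $|yq-yp^\gamma|>\eta$, the sum exceeds $\eta^2/2$ by the Pinsker and Jensen inequalities, so the left side is nonpositive. Otherwise $|yq-yp|\le2\eta$, and the claim follows from (13) and the choice of $\eta$.

Thus $\widetilde TW\le W$. Iterating (12) gives $\lambda_\infty\le\lambda^\gamma$. Since $\lambda_W\le\lambda_\infty$, this proves (i).

**Step 4: the unstable case.** For small $\gamma$, the map $J^\gamma z:=y^zp^\gamma$ on zero-sum vectors has an eigenvalue $\mu$ with $|\mu|>1$. Let $\psi\ne0$ be a complex linear functional on these vectors with $\psi\circ J^\gamma=\mu\psi$.

Suppose that $\lambda_\infty=\lambda^\gamma$. By Theorem 4.1(i) and (12), there is a convex Lipschitz $W$ with $\widetilde TW=W$ and $\min W=0$. Let $y(m)$ attain $\widetilde TW(m)$. Taking $q=p^\gamma$ and using (13), we get
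$$W(m)\ge c_\gamma|y(m)-y^m|+W\big(y(m)p^\gamma\big).\tag{14}$$
So $y(m)=y^m$ on the compact convex set $\{W=0\}$, and the linear map $m\mapsto y^mp^\gamma$ preserves this set. It has a fixed point $m^*$ there. Taking $q_{iu}=p^\gamma_{iu}+z$ in the equation at $m^*$, for small zero-sum $z$, we obtain
$$W(m^*+z)\le\max_{i,u}D(p^\gamma_{iu}+z\,\|\,p^\gamma_{iu})=O(|z|^2).$$

Now let $m_0=m^*+z$, $m_{t+1}=y(m_t)p^\gamma$, and $z_t=m_t-m^*$. By (14),
$$z_{t+1}=J^\gamma z_t+\zeta_t,\qquad \sum_t|\zeta_t|\le W(m_0)/c_\gamma .$$
The $z_t$ are bounded and $|\mu|>1$. Hence
$$\psi(z)=-\sum_{t\ge0}\mu^{-t-1}\psi(\zeta_t)=O(|z|^2).$$
This is impossible for a nonzero linear functional, which proves (ii). ∎

Both cases occur. If all the $p_{iu}$ are equal, then $J=0$. For an unstable example, take $s=3$, $\alpha=1/2$, and
$$E=\{(1,1),(2,0),(2,1),(3,0)\},\qquad c(i,u)=\mathbf 1_{\{(i,u)\notin E\}}-u .$$
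Let $p_{11}=p_{20}=(1,1,10)/12$ and $p_{21}=p_{30}=(10,1,1)/12$, and let the other two rows be uniform. This bandit is regular, with $m^\circ=(11,2,11)/24$. The eigenvalues of $J$ are $0$ and $-3/2$.

The gap is specific to minimization. Return to the general model, and let $\lambda_N^+$ be (1) with a supremum in place of the infimum. Let $\lambda^+(c)$ be the maximal growth rate of one unconstrained arm with reward $c$.

**Theorem 5.2.** *Under (P), $\lim_N\lambda^+_N=\inf_{\xi\in\mathbb R^K_+}\lambda^+(c-\xi\cdot g)$.*

*Proof.* Under an admissible control, replacing $c$ by $c-\xi\cdot g$ does not decrease the total reward. Without the constraint, the problem factorizes over the arms. So $\lambda_N^+\le\lambda^+(c-\xi\cdot g)$.

For $\pi(i,u,j)=y(i,u)q_{iu}(j)$, put
$$\Psi(\pi)=\sum_{i,u} y(i,u)\big[c(i,u)-D(q_{iu}\|p_{iu})\big].$$
This function is concave and continuous. By [2, Theorem 3.3], $\lambda^+(c)$ is its maximum over the laws $\pi$ with equal first and last marginals. By the minimax theorem, the infimum in the statement is the same maximum under the additional constraint $y\cdot g\le0$. Let $\pi$ attain it, and put $m=m_y$.

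Choose $m_N\in\Delta_N$ tending to $m$, and $\beta_N\to1$ with $\beta_Nm\le m_N$. Rounding $\beta_Ny+(m_N-\beta_Nm)\otimes e_0$ gives $y_N\in Y_N(m_N)$ tending to $y$. Next, round $(1-\epsilon_N)\pi$ down to multiples of $1/N$. If $\epsilon_N\to0$ slowly enough, its marginals on $S\times\mathcal U$ and on the last coordinate are dominated by $y_N$ and $m_N$. Coupling the remainders gives laws $\pi_N\to\pi$ that have exactly these marginals and entries in $\mathbb Z/N$.

By (P), the arms reach $m_N$ in one step with positive probability. Under $y_N$, the method of types shows that they realize the transition frequencies $\pi_N$ with probability at least
$$(N+1)^{-s^2|\mathcal U|}\,e^{N(\Psi(\pi_N)-y_N\cdot c)} .$$
They are then at $m_N$ again. Hence $\lambda_N^+\ge\Psi(\pi_N)-o(1)$. ∎

## VI. Two counterexamples

We first show that the randomness in Theorem 3.1 cannot be dispensed with.

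**Example 6.1.** Let $S=\{-1,1\}$, with actions $(a,u)\in\{-1,1\}\times\{0,1\}$. The next state is $a$ with probability $r\in(\frac12,1)$, and $-a$ otherwise. Let
$$g=u-\tfrac12,\qquad c=\gamma\,[-i+2(1+i)(1-u)],\qquad\gamma>0.$$
Then
$$\min_u\,[c+\xi g]=\theta i-\tfrac12(\xi-4\gamma)^+,\qquad \theta:=\tfrac12\min\{\xi,4\gamma\}-\gamma\in[-\gamma,\gamma].$$
Put $\phi(\theta)=\log(re^\theta+(1-r)e^{-\theta})$. For $n\ge1$, (3) shows that $h_{t,n}(i)-\theta_ti$ does not depend on $i$. It follows that
$$\Lambda(\xi)=\limsup_n\frac1n\sum_{t<n-1}\mathbb E\min_{a=\pm1}\mathbb E_t\,\phi(a\theta_{t+1})$$
when all $\xi_t\le4\gamma$. Larger prices only subtract further terms.

For deterministic prices, each summand is $\phi(-|\theta_{t+1}|)$. By convexity, this is at most $\max\{0,\phi(-\gamma)\}$.

For general prices, bound the minimum over $a$ by the average. Each summand is then at most $\frac12[\phi(\gamma)+\phi(-\gamma)]$. Equality holds if the $\xi_t$ are independent and uniform on $\{0,4\gamma\}$, with their natural filtration. By Theorem 3.1, for every $\gamma>0$,
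$$\lambda_\infty=\tfrac12\log\big(1+4r(1-r)\sinh^2\gamma\big)>\max\{0,\phi(-\gamma)\}.$$

The next result shows that Theorem 5.1 has no effective extension to all restless bandits. The proof adapts the reduction of [6] for the joint spectral radius, and the embedding of signed matrices into positive ones from [16].

**Theorem 6.1.** *Fix any $\gamma>0$. Consider restless bandits with $\alpha=1/2$, cost $\gamma c$ with $c$ integer valued, and a positive rational kernel that does not depend on the action. It is undecidable whether $\lambda_\infty=\lambda_W$.*

*Proof.* **The source problem.** A rational weighted automaton assigns to a word $w=w_1\cdots w_n$ the number $\mathsf a^{\mathsf T}B_{w_1}\cdots B_{w_n}\mathsf b$, where the vectors and matrices are rational. It is undecidable whether a probabilistic automaton on two letters accepts some word with probability above a given threshold [4]. Subtract the threshold, and treat the empty word separately. We see that the following is undecidable: given a weighted automaton $F$ on two letters which vanishes on the empty word, is $F(w)>0$ for some $w$?

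Encode the two letters as $000$ and $010$, and write $\langle w\rangle$ for the code of $w$. Replace each transition of $F$ by a path spelling the code of its letter. Add initial and final paths spelling $11$. This gives a weighted automaton $f=(\mathsf a,B_0,B_1,\mathsf b)$, say of dimension $k-1$, such that
$$f(11\langle w\rangle11)=F(w),\qquad f=0\ \text{ on all other binary words}.$$

**The bandit.** Let $O$ be a rational $k\times k$ matrix whose first column is $\mathbf 1$, and whose other columns form a basis of the zero-sum vectors. For $\theta\in\{0,1\}$, put
$$C_\theta=O\begin{pmatrix}0&\mathsf a^{\mathsf T}B_\theta\\ B_\theta\mathsf b&B_\theta\end{pmatrix}O^{-1}.$$
The states are the pairs $(j,\sigma)$ with $1\le j\le k$ and $\sigma=(\sigma_0,\sigma_1)\in\{(\pm1,0),(0,\pm1)\}$. From $(i,\cdot)$, under either action, an arm moves to $(j,\sigma)$ with probability
$$\frac1k\Big[\frac14+\epsilon\sigma_0C_0(i,j)+\epsilon\sigma_1C_1(i,j)\Big].$$
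The rational number $\epsilon>0$ is chosen small enough that these are all positive. Let
$$c=\sigma_0+(1+\sigma_1-\sigma_0)(1-u).$$

Since $1+\sigma_1-\sigma_0\in\{0,2\}$ and $\alpha=1/2$,
$$\min_{y\in Y(m)}y\cdot c=\max\{m\cdot\sigma_0,\ m\cdot\sigma_1\}.$$
The kernel does not depend on the action. So the first formula of Lemma 3.1 and induction give
$$V_n(m)=\max_{\theta_0,\dots,\theta_{n-1}}\sum_xm_x\log\mathbb E_x\,e^{\gamma\sum_{t<n}\sigma_{\theta_t}(X_t)} .$$
Weight the transition probabilities by $e^{\gamma\sigma_\theta}$ and sum over $\sigma$. The result is the positive matrix $\cosh^2(\gamma/2)A_\theta$, where
$$A_\theta=\tfrac1k\mathbf 1\mathbf 1^{\mathsf T}+\epsilon'C_\theta,\qquad \epsilon'=\frac{2\epsilon\sinh\gamma}{k\cosh^2(\gamma/2)} .$$
Put $x_n=\frac1k\mathbf 1^{\mathsf T}A_{\theta_1}\cdots A_{\theta_n}\mathbf 1>0$. Then
$$\lambda_\infty=2\log\cosh(\gamma/2)+\lim_n\frac1n\log\max_{\theta_1,\dots,\theta_n}x_n .$$
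Now $x_n$ is the $(1,1)$ entry of $O^{-1}A_{\theta_1}\cdots A_{\theta_n}O$. Expand it over index paths, according to the last visit to index 1 before time $n$. This gives $x_0=1$ and
$$x_n=x_{n-1}+\sum_{r=0}^{n-2}(\epsilon')^{n-r}f(\theta_{r+1}\cdots\theta_n)\,x_r.\tag{15}$$

**Whittle's bound.** For $\xi=2\gamma t$ with $0\le t\le1$,
$$\min_u\,[\gamma c+\xi g]=\gamma\big[(1-t)\sigma_0+t\sigma_1\big].$$
Prices above $2\gamma$ give smaller costs than $\xi=2\gamma$. By Hölder's inequality, $\Lambda$ is convex in $t$, so its maximum is at $t=0$ or $t=1$. Since $f$ vanishes on constant words, (15) gives $x_n=1$ along them. Thus $\lambda_W=2\log\cosh(\gamma/2)$.

**The reduction.** If $F\le0$ everywhere, then (15) gives $x_n\le1$ along every word. Hence $\lambda_\infty=\lambda_W$.

If $F(w)>0$, repeat the word $11\langle w\rangle$, of length $l$, periodically. The only factor of this sequence on which $f$ is nonzero is $11\langle w\rangle11$. By (15), $x_n$ is nondecreasing, and
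$$x_{(j+2)l}\ge\big(1+(\epsilon')^{l+2}F(w)\big)\,x_{jl}\qquad\text{for all }j\ge0.$$
Hence $\lambda_\infty>\lambda_W$. ∎

**Remark 6.1.** For $\gamma=\log2$, all the numbers $p$ and $e^{\gamma c}$ above are rational, and $e^{\lambda_W}=9/8$. The value of a finite linear or semidefinite program with algebraic coefficients can be compared with $9/8$ effectively. So no algorithm can produce, from the data of a bandit, such a program whose value is $e^{\lambda_\infty}$. In this sense, (LP) has no finite substitute.

## VII. Future Directions

Without irreducibility, Theorem 3.1 concerns the worst initial configuration. The limit from a prescribed initial distribution remains to be found. Other open questions are the boundary case $\varrho=1$ of Theorem 5.1, and the extension to non-identical arms and to continuous time.
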